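\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,booktabs,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newenvironment{proofof}[1]{\par\medskip\noindent\textit{Proof of #1.}\ \ignorespaces}{\hfill$\square$\par\medskip}
\newcommand{\ppart}[1]{\par\noindent\textit{Part (#1).}\ \ignorespaces}
\DeclareMathOperator{\RV}{RV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rad}{rad}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{center}
{\large\bfseries Identifying the Error Distribution in Binary Choice Models\\ with a Three-Valued Regressor}

\medskip
Claude. Autonomous unpublished manuscript
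\end{center}

\noindent\textbf{ABSTRACT}

\medskip

\noindent A slowly decaying choice probability can come from a heavy-tailed error, a concave index, or heteroskedasticity.
We separate these explanations using a three-valued regressor that shifts the index additively and is excluded from the scale.
The link is unknown, and so is the dependence of the index and the scale on a continuous covariate.
If the index is unbounded in both directions and the choice probabilities move monotonically across the unit interval, the entire model is identified, except in a lattice case for which we give the exact identified set.
The exception disappears among links with regularly varying hazard rates.
Two values do not suffice.
When the spacing of the three values is known, a test of a log-concave tail has finite-sample level and is consistent against every heavy-tailed error.
Under smooth, bounded, strictly monotone heteroskedasticity, confidence sets for the link shrink polynomially if the error and the index have densities with polynomial tails, and cannot do so under probit.

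\medskip

\noindent\textbf{KEYWORDS:} Identification; binary choice; heteroskedasticity; tail index; random walk.

\section{Introduction}\label{sec:intro}

Empirical work with binary outcomes usually begins by choosing a link function.
That choice fixes the weight given to large unobserved shocks, and with it every prediction outside the range of the sample.
The tail of the error also governs the rate at which some parameters can be estimated \citep{KT}.
One would therefore like the data to say whether the tails of probit and logit are right.

\citet{JLWX} take up this question by testing whether $\Prob(Y_i=0\mid X_i=x)$ decays polynomially in $x$.
With a linear index and an independent error, polynomial decay means that the error has a Pareto-type tail.
Their Section 3.3 also records the limit of the approach.
If $Y_i=I\{m(X_i)\ge\sigma(X_i)\varepsilon_i\}$, the data reveal only the composition of the link with $m/\sigma$.
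A logit in $\log x$ has a polynomially decaying choice probability, and power heteroskedasticity changes the exponent.
A rejection is thus evidence about the error only for a researcher who already knows how $m/\sigma$ grows.
This paper identifies the error distribution without that knowledge.

The idea is to use a discrete regressor of the kind most applications already contain.
Let
\begin{equation}\label{eq:model}
Y_i=I\left\{m(X_i)+\beta_{Z_i}\ge\sigma(X_i)\varepsilon_i\right\},\quad \varepsilon_i\perp(X_i,Z_i),\quad Z_i\in\{0,1,2\},
\end{equation}
where $m$, $\sigma$, the effects $\beta_0<\beta_1<\beta_2$, and the distribution function $F$ of $\varepsilon_i$ are all unknown.
Write $S=1-F$, $q_j(x)=\Prob(Y_i=0\mid X_i=x,Z_i=j)$, and $p=(\beta_1-\beta_0)/(\beta_2-\beta_0)$.
Then
\begin{equation}\label{eq:key}
S^{-1}\{q_1(x)\}=(1-p)S^{-1}\{q_0(x)\}+pS^{-1}\{q_2(x)\},
\end{equation}
and both $m$ and $\sigma$ have dropped out.
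Consider a walk on the unit interval that jumps from $q_1(x)$ to $q_2(x)$ with probability $p$, and to $q_0(x)$ otherwise.
Equation \eqref{eq:key} says that the quantile function of the error turns this walk into a martingale.
Identification asks whether any other increasing function does the same.

Theorem \ref{thm:tail} answers this for the tail.
If $m(x)\to\infty$ and $q_j(x)\to0$ at one end of the support of $X_i$, then $p$ is identified, and the upper quantiles of the error are identified up to scale and a bounded remainder.
The tail index of the error is therefore identified, whatever the shapes of $m$ and $\sigma$.

Theorem \ref{thm:main} is the main result.
Suppose the corresponding limits also hold at the other end and the $q_j$ are strictly decreasing.
Then $F$, $m$, $\sigma$, and $p$ are all point identified, unless $p$ is rational and $\sigma$ is constant along two lattices of index values.
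In that case we obtain the identified set exactly, and Proposition \ref{prop:hazard} shows that it contains at most one link with a regularly varying hazard rate.
Heteroskedasticity, which obscures the link when $X_i$ is the only covariate, is here a source of identification.
The number three cannot be lowered: with two values, a Student-$t$ model is observationally equivalent to a heteroskedastic logit (Proposition \ref{prop:two}).

For inference we take $p$ as known, as it is when $Z_i$ is a numerical variable entering linearly.
Theorem \ref{thm:test} gives a test of a log-concave tail that has level $\alpha$ in every sample, for all $m$ and $\sigma$ that make the $q_j$ decreasing.
It is consistent against every error whose right tail has no exponential moment.
Theorem \ref{thm:cs} gives finite-sample confidence sets for $F$, which shrink to a point when there is no lattice.
Theorem \ref{thm:rates} shows that heavy tails help in learning the link.
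Under smooth, bounded, strictly monotone heteroskedasticity, these sets shrink polynomially when the error and the index have densities with polynomial tails, while under probit no valid confidence set does.

\paragraph{Related literature.}
The tail analysis of binary choice in \citet{LW} and \citet{JLWX} is our starting point.
Classical identification results for the link rely on a continuous regressor whose effect has a known or restricted form; see \citet{Manski}, \citet{Matzkin}, and \citet{Lewbel}, and \citet{CKT} for the heteroskedastic case.
\citet{Horowitz} allows an unknown link and unknown additive components, using at least two continuous covariates.
With a discrete special regressor and weaker restrictions on the error, \citet{MM} obtain bounds.
\citet{LML} explain the difficulty that finitely many bids create for estimating willingness to pay.
\citet{Khan} shows that a probit with an unrestricted scale is equivalent to a conditional median restriction, so some exclusion from the scale is unavoidable.

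The closest identification argument is that of \citet{Ridder} and \citet{AR} for generalized accelerated failure-time models, which have no heteroskedasticity.
Discrete covariates there leave a periodic ambiguity, which regular variation removes.
Proposition \ref{prop:hazard} borrows that idea.
\citet{Torg} and \citet{DF} also obtain identification by iterating maps generated by a discrete variable.

Our functional equation reduces to that of \citet{CD} when $\sigma$ is constant.
In general it describes an invariant measure for a random walk on homeomorphisms of the line.
\citet{DKNP} prove uniqueness of such measures for symmetric walks without discrete orbits, and \citet{BBS} prove it for recurrent walks with a contraction property.
Our walks need be neither symmetric nor contracting, so we give a direct proof.
We take two devices from \citet{DKNP}: the distance between coupled paths is a martingale, and the largest atoms form an invariant set.
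The counting argument of Lemma \ref{lem:lattice} takes the place of symmetry.

\paragraph{Organization.}
Section \ref{sec:model} sets out the model and the failure with two values.
Section \ref{sec:ident} contains the identification results and Section \ref{sec:inf} the results on inference.
Section \ref{sec:concl} lists what remains open, and the Appendix contains all proofs.

\paragraph{Notation.}
We write $\ell\in\RV_\rho$ if $\ell(yt)/\ell(t)\to y^\rho$ as $t\to\infty$ for each $y>0$.
An error is heavy-tailed if $\E e^{s\varepsilon_i}=\infty$ for every $s>0$, and has tail index $\xi>0$ if $S\in\RV_{-1/\xi}$.
The indicator function is $I(\cdot)$.
The letters $C$ and $c_0$ denote positive constants whose values may change from line to line.

\section{The Model and What Two Values Leave Open}\label{sec:model}

Let $X_i$ take values in an open interval $\mathcal X=(\underline x,\bar x)$, which may be bounded.
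A \emph{link} is a continuous, strictly increasing distribution function on $\Real$.
Changes of location and scale in $\beta$ or in $\varepsilon_i$ can be absorbed into $m$ and $\sigma$, so we normalize
\[
(\beta_0,\beta_1,\beta_2)=(0,p,1),\qquad F(0)=\tfrac12,\qquad F(1)=\tfrac34 .
\]
A \emph{structure} $\theta=(F,m,\sigma,p)$ consists of a normalized link, continuous functions $m$ and $\sigma>0$ on $\mathcal X$, and a spacing $p\in(0,1)$.
Its indices and choice probabilities are
\[
t_j=\frac{m+\beta_j}{\sigma},\qquad q_j=S\circ t_j .
\]
Conversely, any continuous functions $t_0<t_2$, together with $t_1=(1-p)t_0+pt_2$, are the indices generated by
\begin{equation}\label{eq:recover}
\sigma=\frac1{t_2-t_0},\qquad m=\frac{t_0}{t_2-t_0}.
\end{equation}
Two structures are \emph{equivalent} if they have the same choice probabilities.

\begin{proposition}\label{prop:two}
Suppose $Z_i$ takes only the values $0$ and $2$.
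For every structure $\theta$ and every normalized link $F^*$, there are continuous $m^*$ and $\sigma^*>0$ that together with $F^*$ generate the same $q_0$ and $q_2$.
Suppose further that $m\to\infty$ and $q_0\to0$ as $x\uparrow\bar x$, that $S$ is regularly varying, and that $F^*$ is normal, logistic, or Student-$t$.
Then $m^*\to\infty$ as $x\uparrow\bar x$.
The mirror statement holds in the left tail.
\end{proposition}

A binary regressor therefore cannot establish that the error has a Pareto-type tail, even if the index is required to diverge.

\section{Identification of the Error Distribution}\label{sec:ident}

Section \ref{sec:ass} states the assumption and introduces the random walk.
Section \ref{sec:tail} identifies the tail and Section \ref{sec:whole} the whole structure.
Section \ref{sec:multi} covers additional covariates.

\subsection{The Assumption and the Random Walk}\label{sec:ass}

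\begin{assumption}[Support and Shape]\label{ass:main}
The design and the structure satisfy the following.
\begin{enumerate}[(i).]
\item $\Prob(X_i\in W,Z_i=j)>0$ for each $j$ and each nonempty open $W\subset\mathcal X$.
\item As $x\uparrow\bar x$, $m(x)\to\infty$ and each $q_j(x)\to0$.
\item As $x\downarrow\underline x$, $m(x)\to-\infty$ and each $q_j(x)\to1$.
\item Each $q_j$ is strictly decreasing.
\end{enumerate}
\end{assumption}

Part (i) makes the three choice probabilities observable.
Parts (ii) and (iii) require the index to have large support, but do not restrict its rate of growth or the tail of $X_i$.
They allow, for instance, $m(x)=\log x$ on $(0,\infty)$.
Part (iv) restricts only observables.
Neither $F$ nor $m$ nor $\sigma$ need be differentiable.

Under part (ii), for $t$ in the range of $t_1$, let $x(t)$ be the largest solution of $t_1(x)=t$.
Define
\[
b(t)=\frac1{\sigma\{x(t)\}},\qquad g_-(t)=t-p\,b(t),\qquad g_+(t)=t+(1-p)b(t).
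\]
Thus $g_-(t)$ and $g_+(t)$ are the indices of the two outer groups when the middle group has index $t$.
Call a function $H$ \emph{harmonic} at $t$ if
\begin{equation}\label{eq:harm}
H(t)=(1-p)H\{g_-(t)\}+pH\{g_+(t)\}.
\end{equation}
Affine functions are harmonic everywhere.
If $\theta^*$ is equivalent to $\theta$, then $H=F^{*-1}\circ F$ is an increasing homeomorphism of $\Real$ that fixes $0$ and $1$.
It satisfies $t_j^*=H\circ t_j$, and hence \eqref{eq:harm} with weights $1-p^*$ and $p^*$.

Draw i.i.d.\ signs $s_1,s_2,\ldots$, equal to $+$ with probability $p$, and set
\[
M_0^t=t,\qquad M_{k+1}^t=g_{s_{k+1}}(M_k^t).
\]
This walk is a martingale.
Its image $S(M_k^t)$ is the walk described in the Introduction, whose law depends only on $p$ and the observable $q_j$.

\subsection{The Tail}\label{sec:tail}

The first result uses one end of the support and does not need monotonicity.

\begin{theorem}\label{thm:tail}
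Suppose $\theta$ and $\theta^*$ are equivalent and both satisfy Assumption \ref{ass:main}(i)--(ii).
Then $p^*=p$, and for some $c>0$,
\[
F^{*-1}(v)=cF^{-1}(v)+O(1)\quad\text{as }v\uparrow1 .
\]
In particular, one error has tail index $\xi$ if and only if the other does, and one is heavy-tailed if and only if the other is.
\end{theorem}

The proof also gives a formula.
Fix two levels in the range of $q_1$ and start the observable walk at the lower one.
Let $\Pi(v)$ be the probability that it reaches $(0,v]$ before it reaches or exceeds the higher level.
Lemma \ref{lem:ruin} shows that
\[
S^{-1}(v)\,\Pi(v)\longrightarrow C\in(0,\infty)\quad\text{as }v\downarrow0 .
\]
Up to scale, an extreme quantile of the latent error is the reciprocal of a gambler's ruin probability.

\subsection{The Whole Structure}\label{sec:whole}

One obstruction to full identification is easy to see.
If $\sigma\equiv1$ and $p=1/2$, every step of the walk is $\pm1/2$, and $t+0.01\sin(4\pi t)$ is increasing and harmonic.
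The main theorem says that every failure is of this kind.

Suppose $p$ is rational, with denominator $d$ in lowest terms.
Call a lattice $a+h\Z$, $h>0$, \emph{resonant} if $b=dh$ at each of its points, so that the walk never leaves it.
If $p$ is irrational, no lattice is resonant.
Let $L$ be the union of all resonant lattices.

\begin{theorem}\label{thm:main}
Suppose $\theta$ satisfies Assumption \ref{ass:main}, and let $\Theta_I$ be the set of equivalent structures that satisfy Assumption \ref{ass:main}.
\begin{enumerate}[(a).]
\item If there is at most one resonant lattice, then $\Theta_I=\{\theta\}$.
\item Otherwise all resonant lattices have the same mesh $h$, and $\Theta_I$ has more than one element.
It consists exactly of the structures with
\[
p^*=p,\qquad F^*=F\circ H^{-1},\qquad t_j^*=H\circ t_j,
\]
where $H$ is an increasing homeomorphism of $\Real$ that fixes $0$ and $1$, has $H(t+h)-H(t)$ constant in $t$, and is affine on each interval disjoint from $L$.
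\end{enumerate}
\end{theorem}

A resonant lattice forces $\sigma$ to take one value at points approaching both ends of $\mathcal X$.
Table \ref{tab:cases} uses this to classify some common specifications.
Even in case (b) the ambiguity is limited, since $H$ is linear on $h\Z$.
After rescaling, every equivalent quantile function lies within $h$ of the true one.

\begin{table}[tp]
\centering
\small
\begin{tabular}{llll}
\toprule
Spacing $p$ & Scale $\sigma$ & $L$ & Conclusion\\
\midrule
irrational & any & empty & point identified\\
any & strictly monotone near one end & empty & point identified\\
any & tends to $0$ or $\infty$ at one end & empty & point identified\\
any & different limits at the two ends & empty & point identified\\
rational & constant & $\Real$ & case (b), $h=1/(d\sigma)$\\
\bottomrule
\end{tabular}
\caption{Special cases of Theorem \ref{thm:main}. Assumption \ref{ass:main} is maintained in every row.}
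\label{tab:cases}
\end{table}

The last row includes the homoskedastic model with equally spaced values.
A mild condition on the link restores identification there.
Let $\mathcal R$ be the class of links with a positive continuous density $f$ whose hazard rate $f/S$ is regularly varying at $+\infty$, with any index.
It contains the normal, logistic, and Student-$t$ laws.

\begin{proposition}\label{prop:hazard}
Suppose $\theta$ and $\theta^*$ are equivalent, satisfy Assumption \ref{ass:main}(i)--(iii), and have links in $\mathcal R$.
If Assumption \ref{ass:main}(iv) holds, or if $\liminf_{x\uparrow\bar x}\sigma(x)>0$, then $\theta^*=\theta$.
\end{proposition}

\subsection{Further Covariates}\label{sec:multi}

The scalar case is the demanding one, because \eqref{eq:key} then holds only along a curve.
Suppose $X_i$ is a vector, with the same support for each value of $Z_i$, and $m$ and $\sigma$ are continuous on that support.
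The results apply along any continuous path in the support on which their conditions hold.
Once $F$ is known, $t_j=S^{-1}\circ q_j$ and \eqref{eq:recover} give $m$ and $\sigma$ everywhere.
If $Z_i$ has more than three values, any three with distinct effects can be used.

\begin{example}[Three prices]
A consumer with willingness to pay $m(X_i)-\sigma(X_i)\varepsilon_i$ is offered one of three randomly assigned prices $P_0>P_1>P_2$.
This is \eqref{eq:model} with $\beta_j=-P_j$.
Under the conditions of Theorem \ref{thm:main}(a) or Proposition \ref{prop:hazard}, the conditional distribution of willingness to pay is identified.
So is demand at every price, although only three prices were offered.
\end{example}

\section{Inference}\label{sec:inf}

From now on $\{(Y_i,X_i,Z_i)\}_{i=1}^n$ is an i.i.d.\ sample from \eqref{eq:model}, $p$ is known, and $\alpha\in(0,1)$.
Section \ref{sec:test} tests the tail, Section \ref{sec:cs} constructs confidence sets for the link, and Section \ref{sec:rates} studies their size.

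\subsection{The Test}\label{sec:test}

We use confidence bands for monotone regression of the kind developed by \citet{YB} and \citet{Dim}.
Suppose an interval $W$ contains $n_{j,W}\ge1$ observations with $Z_i=j$, and let $\widehat q_{j,W}$ be the share of them with $Y_i=0$.
With $\KL$ the Kullback--Leibler divergence between Bernoulli laws, define
\[
[l_{j,W},u_{j,W}]=\left\{q\in[0,1]:n_{j,W}\KL(\widehat q_{j,W},q)\le\log(2n^2/\alpha)\right\},
\]
\begin{equation}\label{eq:bands}
\underline q_j(x)=\max_{W\subset[x,\bar x)}l_{j,W},\qquad
\overline q_j(x)=\min_{W\subset(\underline x,x]}u_{j,W}.
\end{equation}
An empty maximum is $0$ and an empty minimum is $1$.

Fix $\xi_0\ge0$ and $v_0\in(0,1]$.
Let $\Psi(v)=(v^{-\xi_0}-1)/\xi_0$, read as $-\log v$ when $\xi_0=0$, with $\Psi(0)=\infty$.
The null hypothesis is
\[
H_0:\ \Psi\circ S\text{ is convex on }\{t:S(t)\le v_0\}.
\]
For $\xi_0=0$ it says that the survival function is log-concave in the tail, as it is for probit and logit.
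Set $\varphi_n=1$ if there is an $x$ with
\begin{equation}\label{eq:test}
\overline q_0(x)\le v_0\quad\text{and}\quad
\Psi\{\overline q_1(x)\}>(1-p)\Psi\{\underline q_0(x)\}+p\Psi\{\underline q_2(x)\},
\end{equation}
and $\varphi_n=0$ otherwise.
With $\xi_0=0$ and equal spacing, the test looks for a point where $q_1^2$ is significantly below $q_0q_2$.

\begin{theorem}\label{thm:test}
\begin{enumerate}[(a).]
\item Under $H_0$ and Assumption \ref{ass:main}(iv), $\Prob(\varphi_n=1)\le\alpha$ for every $n$.
\item Under Assumption \ref{ass:main}(i), (ii), and (iv), $\Prob(\varphi_n=1)\to1$ whenever
\[
\liminf_{t\to\infty}\Psi\{S(t)\}/t=0 .
\]
This covers every error with tail index $\xi>\xi_0$ and, when $\xi_0=0$, every heavy-tailed error.
\end{enumerate}
\end{theorem}

The test depends on $X_i$ only through ranks, so levels and logarithms give the same answer.
It needs only the right end of the support, and resonant lattices do not affect it.
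The fixed-$k$ test of \citet{JLWX} is neither consistent nor uniformly valid over their full null, as their Proposition 4 and Theorem 3 show.
We obtain both properties with a different null.
Ours is a shape restriction and places lognormal tails in the alternative, whereas theirs is the Gumbel domain of attraction.

\subsection{Confidence Sets for the Link}\label{sec:cs}

Let $\mathcal C_n$ collect the links of all structures that have spacing $p$, satisfy Assumption \ref{ass:main}, and have choice probabilities within the bands \eqref{eq:bands} everywhere.
Fix $v_1\in(0,1/4]$, and define the distance to the true link and the radius of a set of links by
\[
\Delta(F^*)=\sup_{v_1\le v\le1-v_1}\left|F^{*-1}(v)-F^{-1}(v)\right|,\qquad
\rad(\mathcal C)=\sup_{F^*\in\mathcal C}\Delta(F^*).
\]
The empty set has radius zero, and probability statements about radii refer to inner probability.

\begin{theorem}\label{thm:cs}
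Suppose $\theta$ satisfies Assumption \ref{ass:main}.
\begin{enumerate}[(a).]
\item Suppose $\theta$ has no resonant lattice.
If structures $\theta_n$ with spacing $p$ satisfy Assumption \ref{ass:main} and their choice probabilities converge pointwise to those of $\theta$, then $\Delta(F_n)\to0$, and $m_n\to m$ and $\sigma_n\to\sigma$ pointwise.
\item $\Prob(F\in\mathcal C_n)\ge1-\alpha$ for every $n$.
If $\theta$ has no resonant lattice, then $\rad(\mathcal C_n)\to0$ almost surely.
\end{enumerate}
\end{theorem}

Although the identification argument uses the ends of the support, part (a) shows that the structure depends continuously on the observables.
Any estimator that stays within the model and fits the choice probabilities consistently is then consistent for the link, with no smoothness or compactness restriction.

\subsection{Tails and Rates}\label{sec:rates}

\begin{assumption}[Bounded Heteroskedasticity]\label{ass:rate}
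The scale $\sigma$ is bounded away from zero and infinity, and $g_-^{-1}$ and $g_+^{-1}$ are Lipschitz.
\end{assumption}

The next result shows that a bounded range of the index never suffices in this class.
It also bounds from below the ambiguity that such a range leaves.

\begin{proposition}\label{prop:range}
Suppose $\theta$ satisfies Assumptions \ref{ass:main} and \ref{ass:rate}.
There is a constant $C$ such that, for each $N\ge1$, some structure $\theta_N$ with spacing $p$ satisfies Assumption \ref{ass:main}, has the same choice probabilities as $\theta$ on $\{x:|t_1(x)|\le N\}$, and has $\Delta(F_N)\ge e^{-CN}$.
\end{proposition}

Learning the center of the link therefore requires seeing both outcomes at large values of the index.
How far out this happens depends on the tails.

\begin{theorem}\label{thm:rates}
Suppose $\theta$ satisfies Assumptions \ref{ass:main} and \ref{ass:rate}.
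\begin{enumerate}[(a).]
\item Suppose $b$ is continuously differentiable and $b'$ never vanishes.
Suppose $\varepsilon_i$, and $t_1(X_i)$ given each value of $Z_i$, have densities bounded below by $c_0(1+|t|)^{-\nu}$ for some $\nu>1$.
Then, with $r=1/\{19(13+3\nu)\}$ and some constant $C$,
\[
\Prob\{\rad(\mathcal C_n)\le Cn^{-r}\}\to1 .
\]
\item Suppose that $|\varepsilon_i|$ or $|m(X_i)|$ has finite exponential moments of all orders.
Let $\mathcal C_n'$ be any confidence sets that cover the link with probability at least $1-\alpha$ under every structure with spacing $p$ satisfying Assumption \ref{ass:main}, the law of $(X_i,Z_i)$ being held fixed.
Then for every $r>0$,
\[
\liminf_{n\to\infty}\Prob\{\rad(\mathcal C_n')\ge n^{-r}\}\ge1-\alpha .
\]
\end{enumerate}
\end{theorem}

For an example, let $m(x)=x$ and $\sigma(x)=2+\frac12\tanh x$, and let $X_i$ be Student-$t$ and independent of $Z_i$.
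A Student-$t$ error falls under part (a) and a normal error under part (b).
In the intercept problem studied by \citet{KT} and \citet{JLWX}, a heavier error tail slows estimation.
For the link the comparison goes the other way.
The exponent in part (a) serves only to separate the two regimes, and we have not tried to optimize it.

\section{Conclusion}\label{sec:concl}

A three-valued regressor that is excluded from the scale separates the error distribution from an unknown index and unknown heteroskedasticity.
One unbounded end of the index identifies the tail.
Two unbounded ends and monotone choice probabilities identify the whole model, apart from the lattice case of Theorem \ref{thm:main}(b).

We have not determined sharp rates, and Theorem \ref{thm:rates} does not cover a logistic error with a heavy-tailed index.
Inference with unknown $p$, the computation of $\mathcal C_n$, and the power of the test in samples of practical size also remain to be studied.

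\appendix
\section{Proofs}

We use the martingale convergence theorem, optional stopping, and the maximal inequality without further comment.
We also use two facts about Markov chains.
A mean-zero random walk on $\Z$ with bounded steps is recurrent, and a nonnegative superharmonic function of an irreducible recurrent chain is constant.
The uniform convergence theorem and Karamata's theorem are in \citet[Section 1.5]{BGT}.

Under Assumption \ref{ass:main}(ii) the range $\mathcal T$ of $t_1$ is an interval unbounded above.
By the intermediate value theorem $x(t)$ is increasing, and it tends to $\bar x$.
Hence $b$ is bounded away from zero and infinity on compact subsets of $\mathcal T$, and
\begin{equation}\label{eq:small}
\frac{b(t)}{t}=\frac1{m\{x(t)\}+p}\longrightarrow0\quad\text{as }t\to\infty .
\end{equation}
If part (iii) also holds, then $\mathcal T=\Real$ and \eqref{eq:small} holds as $t\to-\infty$ too.
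If part (iv) holds as well, then $g_\pm$ are increasing homeomorphisms of $\Real$.
In that case $M_k^{t'}-M_k^t$ is a positive martingale for $t<t'$, the two walks being driven by the same signs.
Four lemmas on the walk come first, followed by the proofs of the results in the order of the text.

\begin{lemma}\label{lem:ruin}
Suppose Assumption \ref{ass:main}(ii) holds, $a\in\mathcal T$, and $t>a$.
Let $\tau$ and $\tau_N$ be the first times at which $M_k=M_k^t$ is at most $a$ and at least $N$, and put $\pi_N=\Prob(\tau_N<\tau)$.
\begin{enumerate}[(a).]
\item $\tau<\infty$ almost surely, $M_\tau$ lies in a compact interval that does not depend on $t$, and $N\pi_N\to t-\E M_\tau>0$.
\item If $H:\Real\to\Real$ is nondecreasing and harmonic on $(a,\infty)$, then $H(N)/N$ converges to some $c\in[0,\infty)$, and $H(t)-ct=\E[H(M_\tau)-cM_\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:small}, $a_*=\inf_{y>a}g_-(y)$ is finite.
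The martingale $M_{k\wedge\tau}$ is bounded below and so converges to a finite limit.
Steps are bounded away from zero on compact subsets of $[a,\infty)$, so $\tau<\infty$ and $M_\tau\in[a_*,a]$.

Fix $\epsilon>0$.
For large $N$, \eqref{eq:small} gives $N\le M_{\tau_N}\le(1+\epsilon)N$ on $\{\tau_N<\tau\}$.
Optional stopping at $\tau\wedge\tau_N$ and bounded convergence give
\[
\E[H(M_{\tau_N});\tau_N<\tau]\longrightarrow U:=H(t)-\E H(M_\tau).
\]
The left side lies between $\pi_NH(N)$ and $\pi_NH\{(1+\epsilon)N\}$.
Taking $H$ to be the identity and letting $\epsilon\downarrow0$ shows that $N\pi_N\to V:=t-\E M_\tau\ge t-a$.
For general $H$ we then have
\[
V\limsup_{N\to\infty}\frac{H(N)}N\le U\le(1+\epsilon)V\liminf_{N\to\infty}\frac{H(N)}N .
\]
Hence $H(N)/N\to c=U/V$, and $U=cV$ is the stated identity.
\end{proof}

\begin{lemma}\label{lem:bounded}
Suppose Assumption \ref{ass:main}(ii)--(iii) hold.
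Then each walk $M_k^t$ is almost surely unbounded above and below.
There are a compact interval $K$ and stopping times $\tau(t)$, with $M^t_{\tau(t)}\in K$, that have the following property.
If $H$ is nondecreasing and harmonic on $\Real$, $c=\lim_{t\to\infty}H(t)/t$, and $u(t)=H(t)-ct$, then
\begin{equation}\label{eq:rep}
u(t)=\E u\bigl(M^t_{\tau(t)}\bigr)\quad\text{for all }t .
\end{equation}
Thus $u$ is bounded.
If $H$ is continuous, the sets $A^+$ and $A^-$ of maximizers and minimizers of $u$ are nonempty and closed, and each is mapped into itself by $g_-$ and $g_+$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:ruin}(a) and its mirror image give the first claim.
Let $\tau(t)$ be the first time the walk is at most $0$ if $t>0$, and the first time it is at least $0$ if $t\le0$.
Lemma \ref{lem:ruin}(b) gives \eqref{eq:rep} for $t>0$.
Its mirror image gives the same identity for $t<0$, with $c'=\lim_{t\to-\infty}H(t)/t$ in place of $c$.

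Start the walk at $0$ and let $T$ be its exit time from $(-N,N)$.
Since $\E M_T=0$ and $|M_T|/N\to1$ uniformly, each side is reached with probability tending to $1/2$.
Therefore $H(0)/N=\E H(M_T)/N\to(c-c')/2$, and $c'=c$.

By \eqref{eq:rep}, the supremum and infimum of $u$ over $\Real$ equal those over $K$, so they are attained when $u$ is continuous.
The sets $A^\pm$ are invariant because $u$ is harmonic.
\end{proof}

\begin{lemma}\label{lem:lattice}
Suppose Assumption \ref{ass:main} holds.
Let $\mathcal B$ be a nonempty family of disjoint compact intervals, possibly single points, of which only finitely many meet any bounded set.
Suppose that for each $B\in\mathcal B$, both $g_-(B)$ and $g_+(B)$ contain a member of $\mathcal B$.
Then the set of left endpoints of the members contains a resonant lattice, and so does the set of right endpoints.
\end{lemma}

\begin{proof}
Iterates of $g_+$ tend to $+\infty$ and iterates of $g_-$ tend to $-\infty$.
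The members can therefore be listed in increasing order as $B_i=[a_i,a_i']$, $i\in\Z$.
Let $\phi_\pm(i)$ be the smallest index of a member contained in $g_\pm(B_i)$.
The maps $\phi_\pm:\Z\to\Z$ are strictly increasing.
Define $J_0^i=i$ and $J_{k+1}^i=\phi_{s_{k+1}}(J_k^i)$.
By induction,
\begin{equation}\label{eq:nest}
B_{J_k^i}\subset\bigl[M_k^{a_i},M_k^{a_i'}\bigr].
\end{equation}
By Lemma \ref{lem:bounded}, $J_k^i$ is almost surely unbounded above and below.

We first show that $\phi_\pm$ are translations.
Suppose instead that $\phi_s(i+1)\ge\phi_s(i)+2$ for some $i$ and some sign $s$.
Put $i_*=\min\{i,\phi_-(i+1),\phi_+(i+1)\}$ and $R=i-i_*+1$.
Whenever $J^0_k$ passes from above $i$ to at most $i$, it lands in $[i_*,i]$, and this happens infinitely often.
The difference $J_k^R-J_k^0$ starts at $R$ and never decreases, so $J_k^0\le i<J_k^R$ at each landing.
If the next sign is $s$, the difference increases by at least one.
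The landing times are stopping times, so this too happens infinitely often.
Along the landing times, then, $J_k^0$ is bounded and $J_k^R\to\infty$.
By \eqref{eq:nest}, the positive martingale $M_k^{a_R'}-M_k^{a_0}$ is almost surely unbounded, which is impossible.

Hence $\phi_+(i)=i+r$ and $\phi_-(i)=i-l$, where $r,l\ge1$ because $g_-(t)<t<g_+(t)$.
The random walk $J_k^0$ is unbounded in both directions, so its steps have mean zero and $p=l/(r+l)$.
With $e=\gcd(r,l)$, the denominator of $p$ is $d=(r+l)/e$, and the walk is irreducible and recurrent on $e\Z$.

The lengths of the members satisfy
\[
|B_i|=(1-p)|g_-(B_i)|+p|g_+(B_i)|\ge(1-p)|B_{i-l}|+p|B_{i+r}| .
\]
They are superharmonic and therefore constant on $e\Z$.
Equality must then hold, so $g_-(B_i)=B_{i-l}$ and $g_+(B_i)=B_{i+r}$ for $i\in e\Z$.
In particular $a_i=(1-p)a_{i-l}+pa_{i+r}$.
The positive function $a_{i+e}-a_i$ is harmonic on $e\Z$ and hence equal to a constant $h$.
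Thus $\{a_i:i\in e\Z\}=a_0+h\Z$, and on this lattice $b(a_i)=a_{i+r}-a_{i-l}=dh$.
The same argument applies to the $a_i'$.
\end{proof}

\begin{lemma}\label{lem:liouville}
Suppose Assumption \ref{ass:main} holds and $H$ is nondecreasing and harmonic on $\Real$.
If $H$ is continuous and not affine, there are at least two resonant lattices.
If $H$ is discontinuous, there is at least one.
\end{lemma}

\begin{proof}
In the first case the sets $A^+$ and $A^-$ of Lemma \ref{lem:bounded} are disjoint, and each is unbounded in both directions.
Let $\mathcal B$ consist of the intervals $[a,a']$ with $a\in A^+$, $a'\in A^-$, and no point of $A^+\cup A^-$ in between.
Every interval $[y,y']$ with $y\in A^+$ and $y'\in A^-$ contains a member: take the first point of $A^-$ after $y$, and the last point of $A^+$ before that.
So $\mathcal B$ is nonempty, and $g_\pm(B)$ contains a member for each $B\in\mathcal B$.
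Distinct members have disjoint interiors, and they cannot share an endpoint because $A^+\cap A^-=\emptyset$.
Since $H$ is nondecreasing, $c(a'-a)\ge\max u-\min u>0$, so only finitely many members meet a bounded set.
Lemma \ref{lem:lattice} gives one resonant lattice in $A^+$ and another in $A^-$.

In the second case, $H(t+)$ and $H(t-)$ are both nondecreasing and harmonic, with the same $c$.
The jump $H(t+)-H(t-)$ is therefore harmonic and satisfies \eqref{eq:rep}.
Its supremum over $\Real$ is positive and equals its supremum over $K$.
A bounded set contains only finitely many jumps above any positive size.
The supremum is thus attained, on a set that is locally finite and invariant under $g_\pm$.
Apply Lemma \ref{lem:lattice} to the points of this set.
\end{proof}

\begin{proofof}{Proposition \ref{prop:two}}
Put $t_j^*=S^{*-1}\circ q_j$ for $j=0,2$, and define $m^*$ and $\sigma^*$ by \eqref{eq:recover}.
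This proves the first claim.
Under the further conditions, $t_0\to\infty$ and $t_2/t_0=1+1/m\to1$, so $q_2/q_0\to1$ by the uniform convergence theorem.
For each of the three links, $y\mapsto S^{*-1}(1/y)$ is regularly varying, with index zero in the normal and logistic cases.
Hence $t_2^*/t_0^*$ tends to $1$ from above, and $m^*=(t_2^*/t_0^*-1)^{-1}\to\infty$.
The left tail is symmetric.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:tail}}
Let $H=F^{*-1}\circ F$ and suppose $p^*>p$.
Run the walk with the maps $g_\pm$ of $\theta$, but choose $g_+$ with probability $p^*$.
By \eqref{eq:small},
\[
\frac{1-p^*}{g_-(t)}+\frac{p^*}{g_+(t)}=\frac1t-\frac{b(t)}{t^2}\{p^*-p+o(1)\}\quad\text{as }t\to\infty .
\]
Choose a positive $a\in\mathcal T$ such that, for $t\ge a$, this expression is at most $1/t$ and $g_-(t)\ge t/2$.
Start at $t>a$ and let $\tau$ be the first time the walk is at most $a$.

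The process $H(M_{k\wedge\tau})$ is a martingale bounded below, so it converges.
Since $H$ is a homeomorphism of $\Real$, $M_{k\wedge\tau}$ has a finite limit, and $\tau<\infty$ as in Lemma \ref{lem:ruin}.
But $1/M_{k\wedge\tau}$ is a positive supermartingale, so $1/t\ge\E[1/M_\tau]\ge1/a$, a contradiction.
Exchanging the two structures rules out $p^*<p$.

Hence $H$ is harmonic on $\mathcal T$, and Lemma \ref{lem:ruin} gives $H(t)=ct+O(1)$ as $t\to\infty$.
Here $c>0$ because $H$ is unbounded above.
Setting $t=F^{-1}(v)$ gives the expansion.
Finally, the error has tail index $\xi$ if and only if $y\mapsto S^{-1}(1/y)$ is in $\RV_\xi$.
It is heavy-tailed if and only if $\limsup_{y\to\infty}S^{-1}(1/y)/\log y=\infty$.
The expansion preserves both properties.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
Let $\theta^*\in\Theta_I$.
By Theorem \ref{thm:tail}, $p^*=p$, so $H=F^{*-1}\circ F$ is harmonic on $\Real$.

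\ppart{a}
By Lemma \ref{lem:liouville}, $H$ is affine.
It fixes $0$ and $1$, so it is the identity.
Then $F^*=F$ and $t_j^*=t_j$, and \eqref{eq:recover} gives $\theta^*=\theta$.

\ppart{b}
On a resonant lattice $a+h\Z$ the walk is $M_k^a=a+hW_k$, where $W_k$ has the coprime integer steps $-pd$ and $(1-p)d$.
The walk $W_k$ visits every integer infinitely often.
If $a'+h'\Z$ is also resonant, then $M_k^{a'}-M_k^a=a'-a+(h'-h)W_k$ never changes sign, so $h'=h$.
Thus $L=\{t:b(t+ih)=dh\text{ for all }i\in\Z\}$, which is closed and invariant under translation by $h$.

The function $u(t)=H(t)-ct$ of Lemma \ref{lem:bounded} is bounded and harmonic, so it is constant on each resonant lattice.
Let $(a,a')$ be a component of $\Real\setminus L$ and let $t\in(a,a')$.
The martingale $D_k=M_k^t-M_k^a$ stays in $(0,a'-a)$, so it converges to a limit $D$ with mean $t-a$.
Its increments satisfy
\[
|D_{k+1}-D_k|\ge\min(p,1-p)\,\bigl|b(a+hW_k+D_k)-dh\bigr| .
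\]
Letting $k\to\infty$ along the visits of $W_k$ to $i$ gives $b(a+ih+D)=dh$ for every $i$.
Hence $a+D\in L$, that is, $a+D\in\{a,a'\}$.
The bounded martingale $u(M_k^t)$ converges, and its limit along the visits of $W_k$ to $0$ is $u(a+D)$.
Therefore
\[
u(t)=\E u(a+D)=\frac{a'-t}{a'-a}u(a)+\frac{t-a}{a'-a}u(a').
\]
So $u$ is affine on each component of $\Real\setminus L$ and has period $h$, and $H$ has the stated form.

Conversely, let $H$ have that form, and write $H(t)=ct+u(t)$ with $c>0$ and $u$ of period $h$.
Then $u$ is harmonic on $L$.
For $t$ in a component $(a,a')$ of $\Real\setminus L$, the points $g_-(t)+pdh$ and $g_+(t)-(1-p)dh$ also lie in $(a,a')$, because $g_\pm$ are increasing.
Their average with weights $1-p$ and $p$ is $t$.
Since $u$ is periodic and is affine on $(a,a')$, it is harmonic at $t$.
The indices $t_j^*=H\circ t_j$ and the link $F\circ H^{-1}$ therefore define an equivalent structure through \eqref{eq:recover}.
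Because $H(t)=ct+O(1)$, we have $t_2^*/t_0^*\to1$ at both ends, so this structure satisfies Assumption \ref{ass:main}.

To obtain an $H$ other than the identity, let $u$ equal $0$ on one resonant lattice and a small $\epsilon>0$ on another, and interpolate linearly.
Then apply to $t+u(t)$ the affine map that makes it fix $0$ and $1$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:hazard}}
By Theorem \ref{thm:tail}, $H=F^{*-1}\circ F$ is harmonic on $\Real$ and $H(t)/t\to c>0$.
Let $\lambda$ and $\lambda^*$ be the two hazard rates.
Differentiating $\log S^*\{H(t)\}=\log S(t)$ gives $H'(t)=\lambda(t)/\lambda^*\{H(t)\}$, which is regularly varying.
Its integral is asymptotic to $ct$, so Karamata's theorem shows that its index is zero and that $H'(t)\to c$.
Thus $u(t)=H(t)-ct$ satisfies $u'(t)\to0$ as $t\to\infty$.

Under Assumption \ref{ass:main}(iv), Theorem \ref{thm:main} shows that $u$ is periodic, so $u$ is constant.
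If instead $\liminf\sigma>0$, the orbits under $g_+$ of a point of $A^+$ and a point of $A^-$ tend to infinity with bounded steps.
There are then maximizers and minimizers of $u$ arbitrarily far out and a bounded distance apart, so again $u$ is constant.
In both cases $H$ is the identity.
\end{proofof}

The next lemma records two properties of the bands.

\begin{lemma}\label{lem:bands}
Under Assumption \ref{ass:main}(iv), with probability at least $1-\alpha$, $\underline q_j\le q_j\le\overline q_j$ on $\mathcal X$ for all $j$.
Under Assumption \ref{ass:main}(i), almost surely, $\limsup_n\overline q_j(x)\le q_j(x)\le\liminf_n\underline q_j(x)$ for all $x$ and $j$.
\end{lemma}

\begin{proof}
Condition on the regressors, and let $q_{j,W}$ be the average of $q_j(X_i)$ over the observations with $X_i\in W$ and $Z_i=j$.
Theorem 1 of \citet{Hoeffding} gives
\begin{equation}\label{eq:hoeff}
\Prob\{n_{j,W}\KL(\widehat q_{j,W},q_{j,W})>y\}\le2e^{-y}.
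\end{equation}
The pairs $(j,W)$ generate at most $n^2$ distinct subsamples.
So with probability at least $1-\alpha$, every $q_{j,W}$ lies in $[l_{j,W},u_{j,W}]$.
The first claim follows because $q_j$ is decreasing.

By Pinsker's inequality, $l_{j,W}$ and $u_{j,W}$ are within $\{\log(2n^2/\alpha)/(2n_{j,W})\}^{1/2}$ of $\widehat q_{j,W}$.
By the strong law, both converge to $\E[q_j(X_i)\mid X_i\in W,Z_i=j]$, simultaneously for all open $W\subset\mathcal X$ with rational endpoints.
Taking such intervals close to $x$ on either side gives the second claim.
\end{proof}

\begin{proofof}{Theorem \ref{thm:test}}
\ppart{a}
Suppose the bands cover and $\overline q_0(x)\le v_0$.
Then all three indices at $x$ lie in $\{S\le v_0\}$, so $\Psi(q_1)\le(1-p)\Psi(q_0)+p\Psi(q_2)$ at $x$.
Since $\Psi$ is decreasing, the second inequality in \eqref{eq:test} fails.

\ppart{b}
Let $\Lambda=\Psi\circ S$, which is positive and strictly increasing.
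Suppose that for some $a\in\mathcal T$ we had $\Lambda\le(1-p)\Lambda\circ g_-+p\Lambda\circ g_+$ on $(a,\infty)$.
Start the walk at $a+1$ and use the notation of Lemma \ref{lem:ruin}.
Optional stopping gives $\Lambda(a+1)\le\Lambda(a)+\pi_N\Lambda(2N)$ for large $N$.
Since $\pi_N=O(1/N)$, this implies $\liminf\Lambda(t)/t>0$, contrary to hypothesis.
The inequality therefore fails at arbitrarily large $t$.
So there is an $x$ at which $q_0<v_0$ and $\Psi(q_1)>(1-p)\Psi(q_0)+p\Psi(q_2)$.
By Lemma \ref{lem:bands}, almost surely \eqref{eq:test} holds at this $x$ for all large $n$.
\end{proofof}

We now compare $\theta$ with structures that are not equivalent to it.
Let $\theta^*$ satisfy Assumption \ref{ass:main} with spacing $p$, and put
\[
\widetilde t_j=S^{-1}\circ q_j^*,\qquad \widetilde g_-=\widetilde t_0\circ\widetilde t_1^{\,-1},\qquad \widetilde g_+=\widetilde t_2\circ\widetilde t_1^{\,-1}.
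\]
The maps $\widetilde g_\pm$ are increasing homeomorphisms with $\widetilde g_-(t)<t<\widetilde g_+(t)$.
The function $H=F^{*-1}\circ F$ satisfies $H\circ\widetilde t_j=t_j^*$, and so
\begin{equation}\label{eq:pert}
H=(1-p)H\circ\widetilde g_-+pH\circ\widetilde g_+ .
\end{equation}

\begin{proofof}{Theorem \ref{thm:cs}}
\ppart{a}
Attach the subscript $n$ to the objects just defined for $\theta^*=\theta_n$.
The increasing homeomorphisms $\widetilde t_{j,n}$ converge pointwise to $t_j$, so they and their inverses converge locally uniformly.
Hence $\widetilde g_{\pm,n}\to g_\pm$ locally uniformly.

Fix $R>\max\{g_+(0),-g_-(0)\}$.
For large $n$, every interval $[a,a']\supset[-R,R]$ contains $\widetilde g_{-,n}(a')$ and $\widetilde g_{+,n}(a)$.
By \eqref{eq:pert},
\[
H_n\{\widetilde g_{+,n}(a')\}-H_n(a')=\frac{1-p}p\bigl[H_n(a')-H_n\{\widetilde g_{-,n}(a')\}\bigr]\le\frac{1-p}p\{H_n(a')-H_n(a)\},
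\]
and similarly at $a$.
The increment of $H_n$ over $[\widetilde g_{-,n}(a),\widetilde g_{+,n}(a')]$ is thus at most a constant times its increment over $[a,a']$.
Iterating shows that $G_n=H_n/\{H_n(R)-H_n(-R)\}$ is bounded on each compact set, uniformly in $n$.

By Helly's theorem, every subsequence of $G_n$ has a further subsequence converging pointwise to a nondecreasing $G$, with $G(0)=0$ and $G(R)-G(-R)=1$.
Passing to the limit in \eqref{eq:pert} shows that $G$ is harmonic at $t$ whenever it is continuous at $g_-(t)$ and $g_+(t)$.
This excludes only countably many $t$, so $G(t+)$ is harmonic everywhere.
By Lemma \ref{lem:liouville} it is affine, and hence $G(t)=t/(2R)$.
Therefore $H_n=G_n/G_n(1)$ converges to the identity pointwise, and locally uniformly by monotonicity.
This gives $\Delta(F_n)\to0$ and $t_{j,n}=H_n\circ\widetilde t_{j,n}\to t_j$.
Now apply \eqref{eq:recover}.

\ppart{b}
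Coverage is the first claim of Lemma \ref{lem:bands}.
On the almost sure event in the second claim, any sequence of structures lying within the bands has choice probabilities converging pointwise to the true ones.
Part (a) then gives $\rad(\mathcal C_n)\to0$.
\end{proofof}

For the rest of the Appendix, Assumptions \ref{ass:main} and \ref{ass:rate} hold and $w=1+\sup b$.

\begin{proofof}{Proposition \ref{prop:range}}
On $[g_-(0),g_+(0)]$, let $u$ be a tent function whose support is $[0,\min\{1,g_+(0)\}]$.
It is harmonic at $0$ and is not affine on that support.
Extend it to $\Real$ by
\[
u\{g_+(t)\}=\frac{u(t)-(1-p)u\{g_-(t)\}}p\quad(t>0),\qquad
u\{g_-(t)\}=\frac{u(t)-pu\{g_+(t)\}}{1-p}\quad(t<0).
\]
The first formula expresses $u(y)$ through values on $[g_-(0),y-(1-p)\inf b]$, and the second is symmetric.
They define a continuous harmonic function on $\Real$ in stages, each stage adding an interval of fixed length.
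The maps $g_\pm^{-1}$ are Lipschitz by assumption, and $g_\pm$ are Lipschitz because they are increasing and average to the identity.
Each stage therefore multiplies the Lipschitz constant of $u$ by at most a fixed factor.
On $[-N-w,N+w]$ that constant is at most $e^{CN}$.

Put $\eta=e^{-CN}/2$ and $H(t)=\{t+\eta u(t)\}/\{1+\eta u(1)\}$ on this interval.
Then $H$ is strictly increasing, fixes $0$ and $1$, and is harmonic on $[-N,N]$.
Extend it to an increasing homeomorphism of $\Real$, and let $F_N=F\circ H^{-1}$.
Then
\[
\Delta(F_N)\ge\sup_{0\le t\le1}|H(t)-t|\ge\tfrac23\eta\sup_{0\le t\le1}|u(t)-tu(1)|=c_0\eta .
\]
Set $t_{j,N}=H\circ t_j$ where $|t_1|\le N$.
Extend these indices continuously by holding $t_{j,N}-t_1$ constant on each side.
They are strictly increasing, unbounded in both directions, and satisfy $t_{1,N}=(1-p)t_{0,N}+pt_{2,N}$.
The scale given by \eqref{eq:recover} is constant near both ends, so the resulting structure satisfies Assumption \ref{ass:main}.
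Its choice probabilities equal $q_j$ where $|t_1|\le N$.
Enlarging $C$ absorbs the constant factor in the bound on $\Delta(F_N)$.
\end{proofof}

Two more lemmas prepare for Theorem \ref{thm:rates}(a).
In both, $b$ is continuously differentiable, $b'$ never vanishes, and $R\ge w$ is fixed.
Constants may depend on $\theta$ and $R$.

\begin{lemma}\label{lem:contract}
The difference $D_k=M_k^{2R}-M_k^{-2R}$ satisfies $\E\min(D_k,1)\le Ck^{-1/19}$ for $k\ge1$.
\end{lemma}

\begin{proof}
Write $K=[-2R,2R]$, $M_l=M_l^{-2R}$, $\eta=k^{-1/19}$, and $\delta_l=|b(M_l+D_l)-b(M_l)|$.
Since $b$ is monotone with nonvanishing derivative, $\delta_l\ge c_0\min(D_l,1)$ when $M_l\in K$.
The positive martingale $D_l$ has increments bounded by $w$, with conditional variance $p(1-p)\delta_l^2$.
For $\psi(y)=y/(1+y)$, Taylor's theorem gives
\[
\E[\psi(D_{l+1})-\psi(D_l)\mid s_1,\ldots,s_l]\le-p(1-p)\delta_l^2(1+w+D_l)^{-3}.
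\]
The right side is at most $-c_0\eta^3$ when $M_l\in K$ and $\eta\le D_l\le1/\eta$.
As $0\le\psi\le1$, the expected number of such times $l$ is at most $C\eta^{-3}$.

Next consider a walk that has just left $K$ upward, and let $y>w$.
Apply optional stopping to $M_l$ and $M_l^2$ at the exit from $(2R,2R+y)$.
The exit is at the top with probability at most $C/y$, and the mean exit time is at most $Cy^2$.
An exit at the bottom lands in $K$.
The same bounds hold below $K$.
Taking $y$ of order $z^{1/3}$ shows that a return to $K$ takes more than $z$ steps with probability at most $Cz^{-1/3}$.
The probability of fewer than $v$ visits to $K$ before time $k$ is therefore at most $Cv(v/k)^{1/3}$.

With $v=\lceil\eta^{-4}\rceil$, the two estimates and Markov's inequality give
\[
\Prob(\eta\le D_l\le1/\eta\text{ for all }l\le k)\le C\eta^{-3}v^{-1}+Cv^{4/3}k^{-1/3}\le C\eta .
\]
The maximal inequality gives $\Prob(\sup_lD_l>1/\eta)\le4R\eta$.
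Optional stopping gives $\E[D_k;\min_{l\le k}D_l<\eta]\le\eta$.
Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:stable}
There are $C$ and $N_0$ such that the following holds for $N\ge N_0$.
Let $H$ be an increasing homeomorphism of $\Real$ that fixes $0$ and $1$ and satisfies \eqref{eq:pert}, where $\widetilde g_\pm$ are increasing and $|\widetilde g_\pm-g_\pm|\le N^{-3}$ on $[-N,N]$.
Then $|H(t)-t|\le CN^{-1/19}$ for $|t|\le R$.
\end{lemma}

\begin{proof}
Let $\widetilde M_k^t$ be the walk generated by $\widetilde g_\pm$ with the same signs, and put $G=H/\{H(w)-H(-w)\}$.
Then $G(\widetilde M_k^t)$ is a martingale.
In $[-N,N]$ the steps have size between $c_0$ and $w$, and conditional mean at most $N^{-3}$ in absolute value.
The square of the walk therefore has conditional drift at least $c_0^2-2N^{-2}$ there.
So the exit time $T$ from any open subinterval of $[-N,N]$ has mean at most $CN^2$, and
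\begin{equation}\label{eq:drift}
\bigl|\E\widetilde M_T^t-t\bigr|\le C/N .
\end{equation}

\textit{Step 1: $G$ is within a constant of an affine function.}
By \eqref{eq:drift}, the walk started at $w$ leaves $(0,N)$ at the top with probability $\pi\ge1/(2N)$.
Since $G(w)\ge\pi G(N)+G(-w)$, we get $G(N)\le2N$.
Likewise $G(-N)\ge-2N$.
By the pigeonhole principle there are intervals $[N_+,N_++w]\subset[N/2,N]$ and $[N_--w,N_-]\subset[-N,-N/2]$ over which $G$ increases by at most $C$.
Subtract from $G$ the affine function that agrees with it at $N_\pm$, and call the difference $u$.
That affine function has slope $c\in(0,4]$, so $|u|\le C$ on the two intervals.
By \eqref{eq:drift},
\begin{equation}\label{eq:near}
\bigl|u(t)-\E u(\widetilde M_T^t)\bigr|\le C/N
\end{equation}
for every exit time $T$ as above.
The exit from $(N_-,N_+)$ gives $|u|\le C$ on $[N_--w,N_++w]$.

\textit{Step 2: $u$ is nearly nondecreasing.}
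Let $-2R\le t<t'\le2R$ and $k=\lfloor N/(4w)\rfloor$.
The walks from $t$ and $t'$ remain ordered and stay in $[-N/2,N/2]$ for $k$ steps.
Since $g_\pm$ are increasing,
\[
(1-p)|g_-(y)-g_-(y')|+p|g_+(y)-g_+(y')|=|y-y'| .
\]
Induction then gives $\E|\widetilde M_k^t-M_k^t|\le kN^{-3}$, and hence $|u(t)-\E u(\widetilde M_k^t)|\le4kN^{-3}$.
The same holds for $t'$.
Because $G$ is increasing and $u$ is bounded, $u(y')-u(y)\ge-C\min(y'-y,1)$ for $y\le y'$ in $[-N/2,N/2]$.
Lemma \ref{lem:contract} now yields
\[
u(t')-u(t)\ge-C\E\min(D_k,1)-CN^{-2}\ge-CN^{-1/19}.
\]

\textit{Step 3: $u$ is nearly constant.}
Let $-R\le t<t'\le R$, and run the walk from $t'$ until it leaves $(t,N_+)$.
By \eqref{eq:drift} it leaves at the top with probability at most $C/N$.
Otherwise it lands in $[t-w,t]$, where $u\le u(t)+CN^{-1/19}$ by Step 2.
By \eqref{eq:near}, $u(t')\le u(t)+CN^{-1/19}$.

Steps 2 and 3 give $|G(t)-ct|=|u(t)-u(0)|\le CN^{-1/19}$ on $[-R,R]$.
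Since $G(w)-G(-w)=1$, we have $c\ge1/(4w)$ for large $N$.
The claim follows from $H=G/G(1)$.
\end{proof}

\begin{proofof}{Theorem \ref{thm:rates}}
\ppart{a}
The set $\mathcal C_n$ is unchanged by an increasing homeomorphic transformation of the covariate, so we may take $t_1(x)=x$.
Then $t_0=g_-$ and $t_2=g_+$ are Lipschitz.
Put $N=n^{1/(13+3\nu)}$ and divide $[-3N,3N]$ into $O(N^5)$ cells of length between $N^{-4}$ and $2N^{-4}$.
For each cell $W$ and each $j$, $\E n_{j,W}\ge c_0nN^{-4-\nu}=c_0N^{9+2\nu}$.

By the Chernoff bound, with probability tending to one every $n_{j,W}$ is at least half its mean.
Apply \eqref{eq:hoeff} with $y=\log n$, together with Pinsker's inequality.
With probability tending to one, all $l_{j,W}$ and $u_{j,W}$ for these cells are then within
\[
e_n=C\{N^{-9-2\nu}\log n\}^{1/2}=o(N^{-4-\nu})
\]
of $q_{j,W}$.
The density of $\varepsilon_i$ is at least $c_0N^{-\nu}$ on $[-3N,3N]$.
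On this event, therefore, for $|x|\le2N$,
\[
\overline q_j(x)\le q_j(x-4N^{-4})+e_n\le S\{t_j(x)-CN^{-4}\},
\]
and likewise $\underline q_j(x)\ge S\{t_j(x)+CN^{-4}\}$.

Every structure within the bands thus has $|\widetilde t_j-t_j|\le CN^{-4}$ on $[-2N,2N]$.
For large $n$ this gives $|\widetilde g_\pm-g_\pm|\le N^{-3}$ on $[-N,N]$.
Choose $R\ge w$ with $F^{-1}([v_1,1-v_1])\subset[-R,R]$.
Lemma \ref{lem:stable} gives $\rad(\mathcal C_n)\le CN^{-1/19}$.

\ppart{b}
Let $\theta_N$ be as in Proposition \ref{prop:range}.
Both structures have decreasing choice probabilities, and these agree where $|t_1|\le N$.
So both give $Y_i=0$ probability at most $S(N-w)$ where $t_1>N$, and both give $Y_i=1$ probability at most $F(w-N)$ where $t_1<-N$.
The total variation distance between the two laws of one observation is at most
\[
\epsilon_N=\Prob\{t_1(X_i)>N\}S(N-w)+\Prob\{t_1(X_i)<-N\}F(w-N).
\]
Since $\sigma$ is bounded below, either moment condition gives $\epsilon_N=O(e^{-sN})$ for every $s>0$.
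Take $N=(r/C)\log n$, with $C$ from Proposition \ref{prop:range}.
Then $\Delta(F_N)\ge n^{-r}$ and $n\epsilon_N\to0$.
Under $\theta$, the set $\mathcal C_n'$ contains $F_N$ with probability at least $1-\alpha-n\epsilon_N$.
\end{proofof}

\end{document}
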